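# Node Popularity Can Hide Communities in Attributed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Cluster Representative Stochastic Block Model (CRSBM) of Ren, Shao, Bishop and Zheng, node attributes act on the edges through a popularity function of the distances to cluster prototypes. We ask whether this mechanism can harm detection, and answer the question for two equal communities. An increasing popularity function, the kind prescribed for the model, can cancel what the attributes of neighbors reveal about a node. A detectability limit then reappears, arbitrarily far above the Kesten–Stigum bound. At large degree we locate it exactly, both for belief propagation (BP) and for unrestricted estimators, and the ratio of the two limits can be arbitrarily large. In contrast, a nonincreasing popularity function makes BP Bayes optimal for every symmetric attribute distribution consistent with the prototypes. This holds at bounded degree, provided that the ratio of inter- to intra-community rates is at least $3-2\sqrt2$ or the base degree is at least 11.

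## 1 Introduction

The nodes of citation, social and co-purchasing networks carry attributes that are correlated with their communities. Generative models combine these attributes with the edges and let us ask exactly how much can be inferred. Two equal communities without attributes are detectable precisely above the Kesten–Stigum (KS) bound [2]–[4]. If the attributes are symmetric noisy observations of the memberships and do not otherwise affect the edges, this threshold disappears and BP is optimal [5].

The CRSBM [1] lets the attributes affect the edges. Each community has a prototype, and the popularity of a node with that community is a function $f$ of its normalized distance to the prototype. From a stability analysis of BP, Ren et al. conclude that $f$ should increase, and they select a sigmoid.

The attribute of a neighbor is then evidence about a node in two ways. The neighbor probably shares the node's community, and its attribute also determines which community it attracts. For increasing $f$ these two effects have opposite signs. This suggests a question that, to our knowledge, has not been asked:

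*Can popularity cancel the attributes, so that a graph with strong communities becomes useless, and which popularity functions rule this out?*

Our contributions are as follows. 1) We identify the cancelling popularity functions and determine their exact large-degree detectability limits (Theorem 1). 2) We show that they can make BP fail where inference is possible, although the two communities are symmetric (Corollary 1). 3) We give a sign condition on the popularity under which BP is Bayes optimal at bounded degree (Theorem 2).

## 2 Related Work

Optimality of local algorithms with side information was conjectured and partly proved in [6], [7], and the range was enlarged in [8]. Yu and Polyanskiy [5] settled it for two equal communities and all symmetric observation channels. Their proof uses the fact that each edge is a binary symmetric channel, which commutes with label noise. In the CRSBM the channel along an edge is asymmetric and depends on the attributes at both ends. Corollary 1 shows that their conclusion can then be false, and Theorem 2 extends it under a sign condition. Our proof uses the whole Hellinger transform, whose value at one point is the Bhattacharyya coefficient used in [8].

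Coexisting BP fixed points have been studied for many communities [2], [9] and for two communities of unequal sizes [10]–[13]. The constant $1/6$ in Corollary 1 comes from the latter setting [11], [13], [14]. Here the communities are equal, and the minority that matters consists of the nodes with misleading attributes.

To analyze unrestricted estimators we adapt the Gaussian comparison of [13], [15] and the interpolation arguments of [16], [17]. See [18] for covariates that do not affect the edges.

Finally, the CRSBM is a popularity adjusted block model [19] whose popularities are determined by attributes. Dreveton et al. [20] show that differences in popularity can make clustering possible without any difference in edge density. Theorem 1 exhibits the opposite effect.

## 3 The Model

*Notations:* The adjacency matrix is $A$, the attributes are $X=(x_i)$, and the memberships are $z_i\in\{\pm1\}$. For a function such as $b$, we abbreviate $b(x)$, $b(x')$, $b(x_i)$ to $b$, $b'$, $b_i$. Logarithms are natural.

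| Symbol | Description |
|---|---|
| $c,\ \lambda$ | base degree, community strength |
| $\Lambda=c\lambda^2$ | signal strength; the KS bound is $\Lambda=1$ |
| $\epsilon=\frac{1-\lambda}{1+\lambda}$ | ratio of inter- to intra-community rates |
| $b(x)=\mathbb E[z\mid x]$ | estimate from the attribute alone |
| $v_j=\mathbb E(1-b^2)^j$ | moments of the remaining variance |
| $\theta,\ g$ | mean and bias of the popularity |

### 3.1 Model Description

The pairs $(z_i,x_i)$, $i\le n$, are i.i.d., with $x_i\in\mathbb R^d$. Given distinct prototypes $\zeta_\pm$, put
$$\alpha_r(x)=\frac{\|x-\zeta_r\|}{\|x-\zeta_+\|+\|x-\zeta_-\|},\qquad r=\pm1 .$$
The popularity function $f$ is bounded away from $0$ and $\infty$. Define $\theta$ and $g$ by $f(\alpha_r(x))=\theta(x)(1+rg(x))$. Edges are independent, with probabilities $cK_{ij}/n$, where
$$K_{ij}=(1+\lambda z_iz_j)\,f(\alpha_{z_j}(x_i))\,f(\alpha_{z_i}(x_j)),\qquad 0<\lambda<1. \tag{1}$$

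All parameters are known and stay fixed as $n\to\infty$. The prior in [1] corresponds to $b=0$, whereas the detectability analysis there uses indicative attributes. We allow both.

We assume that the model is *symmetric*: $(\theta,b,g)$ has the same law as $(\theta,-b,-g)$. This holds if the communities are equally likely and the reflection exchanging the prototypes also exchanges the two attribute distributions.

### 3.2 The Gain from the Graph

Indicative attributes already beat a random guess, with mean square error $v_1$. We therefore measure what the graph adds. The least possible error is $v_1-\Gamma_n$, where
$$\Gamma_n=\mathbb E\big(\mathbb E[z_1\mid A,X]-b_1\big)^2 .$$

## 4 BP Algorithm and Detectability

### 4.1 BP Inference

Consider a node with membership $r$ and attribute $x$. Averaging (1) over the membership of a neighbor with attribute $x'$ and mean $t'$ gives
$$K_r(x,x',t')=\theta\theta'(1+rg')\big[1+gt'+\lambda r(g+t')\big]. \tag{2}$$
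The BP equations of [1], with the attribute prior and the limiting external field, read
$$\frac{1+r\,t^{i\to j}}2\ \propto\ (1+rb_i)\,e^{-h_r(x_i)}\prod_{l\in\partial i\setminus j}K_r(x_i,x_l,t^{l\to i}), \tag{3}$$
where $h_r(x)=c\,\mathbb E'K_r(x,x',b')$ and $\mathbb E'$ averages over primed variables. We start from $t^{i\to j}=b_i$ and run $L$ parallel rounds. The belief of $i$ uses all of its neighbors.

For fixed $L$, the depth-$L$ neighborhood of a node converges in total variation to a tree in which children form a Poisson process with intensity $cK\,dP(z',x')$. Let $t_L^-$ be the posterior mean of the root given this tree and its attributes. Let $t_L^+$ also condition on the memberships at depth $L$.

BP computes $t_L^-$. The sequence $t_L^-$ is a martingale, and $t_L^+$ is a reverse martingale by the Markov property. Their limits $t^\pm$ satisfy (3).

For either limit, let $\mu_x$ be its law given the root attribute $x$. This law has mean $b(x)$. The limit is the posterior mean of $z$ given $x$ and a Poisson process of pairs $(x',t')$ with intensity
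$$c\,K_z(x,x',t')\,P(dx')\,\mu_{x'}(dt'). \tag{4}$$
The same description links depths $L$ and $L+1$. Put $\Gamma_{\rm BP}=\mathbb E(t^--b)^2$. No estimator of bounded radius gains more asymptotically.

**Lemma 1.** *We have $\Gamma_{\rm BP}\le\liminf\Gamma_n\le\limsup\Gamma_n\le\mathbb E(t^+-b)^2$.*

*Proof.* The first inequality holds because BP is an estimator. For the last, follow [3] and reveal all memberships at distance at least $L$ from node 1. The non-edges at an unrevealed node $i$ contribute the factor $\exp(-h_{z_i}(x_i)+o(1))$ to the posterior. This holds uniformly over the unrevealed memberships, by the law of large numbers for $\theta_j$, $\theta_jz_j$, $\theta_jg_j$ and $\theta_jz_jg_j$. The posterior mean is therefore $t_L^++o(1)$ in probability. Now let $L\to\infty$. ∎

The next lemma bounds one step of the recursion. Its lower bound is the linear estimator argument of [21].

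**Lemma 2.** *Let a sign with mean $b$ be observed through a Poisson process with finite intensities $\kappa_\pm$, whose ratio is bounded above and below. Put*
$$\bar\kappa=\tfrac{1+b}2\kappa_++\tfrac{1-b}2\kappa_-,\qquad \sigma=\int\frac{(\kappa_+-\kappa_-)^2}{4\bar\kappa},\qquad \sigma^*=\max_\pm\int\frac{(\kappa_+-\kappa_-)^2}{4\kappa_\pm}.$$
*Then the posterior mean $t$ satisfies*
$$(1-b^2)^2\frac{\sigma}{1+\sigma}\le\operatorname{Var}t\le(1-b^2)^2\,\frac{e^{4\sigma^*}-1}4 .$$

*Proof.* Sum $(\kappa_+-\kappa_-)/(2\bar\kappa)$ over the points. This statistic has covariance $(1-b^2)\sigma$ with the sign and variance $(1-b^2)\sigma^2+\sigma$. Cauchy–Schwarz gives the lower bound.

Let $P_\pm$ be the two laws of the process and $\bar P$ their mixture. Then $\operatorname{Var}t=\frac14(1-b^2)^2\int(dP_+-dP_-)^2/d\bar P$. By convexity the integral is at most $\max_\pm\chi^2(P_\mp\|P_\pm)=e^{4\sigma^*}-1$. ∎

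### 4.2 Cancellation of the Attributes

Fix $\Lambda$ and the law of $b$. For small $\eta>0$, call the model *$\eta$-cancelling* if
$$\lambda\le\eta\qquad\text{and}\qquad |f(\alpha_r(x))-1+\lambda rb(x)|\le\eta\lambda\quad\text{for } r=\pm1\text{ and a.e. }x. \tag{5}$$
The first condition says that $c\ge\Lambda/\eta^2$. The second describes a neighborhood of one popularity function. Up to a constant factor, which can be absorbed into $c$, that function arises in both settings of [1].

- *Categorical attributes.* Let $x_i$ be the prototype of $z_i$ with probability $1-p$ and the other prototype otherwise, where $0<p<1/2$. Cancellation occurs at
$$\frac{f(1)}{f(0)}=\frac{1+\lambda(1-2p)}{1-\lambda(1-2p)}>1 .$$
- *Real-valued attributes.* Let $P(z\ne r\mid x)=\ell(\alpha_r(x))$, where $\ell$ is an increasing logistic function centered at $1/2$. The sigmoid $f=1+(\gamma^*-1)\ell$ of [1] cancels when $\gamma^*\epsilon=1$.

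Write $y_i=z_i-b_i$ for the part of the membership that the attribute misses. Substituting (5) into (1) gives
$$K_{ij}=1+\lambda\,(y_iy_j-b_ib_j)+O(\eta\lambda). \tag{6}$$
The term $b_ib_j$ is known. For constant $f$ there would also be a term $\lambda(y_ib_j+b_iy_j)$, linear in the unknowns, from which BP starts. Popularity has removed it.

### 4.3 Detectability Analysis

Let $N$ be an independent standard normal variable, and define
$$D(s)=\frac{sv_1}2-I(z;\sqrt s\,z+N\mid x),\qquad \Lambda_{\rm BP}=\frac1{v_2},\qquad \Lambda_{\rm IT}=\inf_{s>0}\frac{s^2}{4D(s)} .$$

**Theorem 1.** *Suppose that $|b|<1$ a.s. and $b\not\equiv0$. There are $C,\eta_0>0$, depending only on $\Lambda$ and the law of $b$, such that every $\eta$-cancelling model with $\eta\le\eta_0$ has the following properties.*

*(a) If $\Lambda<\Lambda_{\rm BP}$, then $\Gamma_{\rm BP}\le C\eta$. If $\Lambda>\Lambda_{\rm BP}$, then $\Gamma_{\rm BP}\ge v_2-1/\Lambda-C\eta$.*

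*(b) If $\Lambda<\Lambda_{\rm IT}$, then $\limsup\Gamma_n\le C\sqrt\eta$. If $\Lambda>\Lambda_{\rm IT}$, then $\liminf\Gamma_n\ge1/C$.*

The proof is in Appendix A.

**Corollary 1.** *The two limits satisfy*
$$1<\frac1{v_1}\le\Lambda_{\rm IT}\le\min\Big\{\Lambda_{\rm BP},\ \frac{4H(z\mid x)}{v_1^2}\Big\}.$$
*They differ whenever $\mathbb E[(1-b^2)^2(3b^2-1)]>0$. For categorical attributes this condition is $p(1-p)<1/6$, and $\Lambda_{\rm IT}/\Lambda_{\rm BP}\to0$ as $p\to0$.*

*Proof.* Let $t_s=\mathbb E[z\mid x,\sqrt s z+N]$. The derivative formulas for the Gaussian channel [22] give $D(0)=D'(0)=0$ and
$$D''(s)=\tfrac12\mathbb E(1-t_s^2)^2\le \tfrac12v_1,\qquad D'''(s)=\mathbb E[(1-t_s^2)^2(3t_s^2-1)].$$
Hence $D(s)\le v_1s^2/4$ and $D(s)=v_2s^2/4+D'''(0)s^3/6+o(s^3)$. The first relation gives $\Lambda_{\rm IT}\ge1/v_1$. The second gives $\Lambda_{\rm IT}\le\Lambda_{\rm BP}$, strictly if $D'''(0)>0$.

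The entropy bound follows from $D(s)\ge sv_1/2-H(z\mid x)$ at $s=4H(z\mid x)/v_1$. For categorical attributes, $b^2=(1-2p)^2$ and $v_2=v_1^2$. ∎

**Remark 1.** Take $p=0.01$, for which $25<\Lambda_{\rm IT}<143$ and $\Lambda_{\rm BP}\approx638$, and let $\eta\to0$. At 25 times the KS bound, no method improves on the attributes. At 600 times the KS bound, improvement is possible, but no local algorithm achieves it. Better attributes push both limits to infinity.

## 5 Model Selection

Cancellation needs $g$ and $b$ to have opposite signs. This suggests the rule
$$\mathbb E\big[\theta\,b\,g\,(2-g^2)\big]\ge0. \tag{7}$$
Call the attributes *consistent with the prototypes* if the community with the nearer prototype is always at least as likely as the other. Then every nonincreasing $f$ has $bg\ge0$ and satisfies (7). If the attributes are independent of the memberships, every $f$ satisfies (7).

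**Theorem 2.** *Suppose that (7) holds and that $b$ and $g$ do not both vanish a.s. Suppose also that either*

*(i) $\lambda^2\le1/2$, that is, $\epsilon\ge3-2\sqrt2$; or*

*(ii) $f\ge1$ and $c\ge11$.*

*Then $\Gamma_n\to\Gamma_{\rm BP}$, and the belief $t^1_L$ of node 1 after $L$ rounds satisfies*
$$\lim_{L\to\infty}\limsup_{n\to\infty}\ \mathbb E\big(t_L^1-\mathbb E[z_1\mid A,X]\big)^2=0 .$$

The proof is in Appendix B. In the Hellinger transform of a message distribution, the bias $g$ acts as multiplication by $\sqrt{1-g^2}$ times a function of modulus one. The asymmetry of the edges therefore does not increase the Hilbert norms that we estimate. The condition $f\ge1$ is the normalization of [1].

**Remark 2.** If (7) holds, $b\not\equiv0$ and $f\ge1$, then (16) and (19) below bound the mean square error of BP, for every $\lambda$, by
$$\exp\!\big(-\tfrac12[\Lambda(1-\lambda^4/3)-1]\big).$$
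For $p=0.01$, $\Lambda=25$ and large degree, this is below $10^{-5}$. With cancelling popularity, the least error of any method tends to $0.0396$.

## 6 Conclusion

The direction of the popularity function has a large effect on inference in the CRSBM. An increasing function can restore a detectability limit and separate BP from the optimal estimator. Under the hypotheses of Theorem 2, a nonincreasing function leaves no such gap.

These results concern two communities generated by the model with known parameters. Theorem 2 leaves open the range $\lambda^2>1/2$, $c<11$. Between the two limits of Theorem 1 we prove that local algorithms fail, and we make no claim about all polynomial-time algorithms.

## Appendix A: Proof of Theorem 1

Constants in $O(\cdot)$ depend only on $\Lambda$ and the law of $b$. Terms $o(\cdot)$ refer to $n\to\infty$ with the model fixed.

### A.1 The Limit for BP

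By (6), $K_\pm=1+O(\lambda)$ and $K_+-K_-=2\lambda(t'-b')+O(\eta\lambda)$. Put $\Gamma^{(L)}=\mathbb E(t_L^--b)^2$. Lemma 2, applied to (4), gives
$$\Gamma^{(L+1)}\le\frac{v_2}4\big(e^{4\Lambda\Gamma^{(L)}}-1\big)+O(\eta),\qquad\Gamma^{(0)}=0 .$$
If $\Lambda v_2<1$, the first term is at most $\kappa\Gamma^{(L)}$, for some $\kappa<1$, on a fixed neighborhood of zero. Induction gives $\Gamma^{(L)}=O(\eta)$ uniformly in $L$.

For the other direction, (2) gives
$$K_+-K_-=2\theta\theta'\big[g'+\lambda t'+g(\lambda+g't')\big].$$
This is affine in $t'$ with slope $2\lambda(1+O(\eta))$. Hence $\sigma\ge\Lambda'\Gamma_{\rm BP}$ in Lemma 2, where $\Lambda'=\Lambda-O(\eta)$, and
$$\Gamma_{\rm BP}\ge \frac{v_2\Lambda'\Gamma_{\rm BP}}{1+\Lambda'\Gamma_{\rm BP}} .$$

It remains to exclude $\Gamma_{\rm BP}=0$. In that case $t'=b'$, and Lemma 2 forces $g'+\lambda b'+g(\lambda+g'b')=0$ for a.e. $(x,x')$. By symmetry $b$ is nonconstant, so $g$ is nonconstant for small $\eta$. Thus $g'=-\lambda b'$ and $\lambda+g'b'=0$, which contradicts $|b'|<1$. This proves (a).

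### A.2 A Gaussian Model

For $i<j$ let $Y^\Lambda_{ij}=\sqrt{\Lambda/n}\,y_iy_j+N_{ij}$, with independent standard normal noise. We claim that
$$\frac1nI(z;Y^\Lambda\mid X)\to\frac{\Lambda v_1^2}4-F(\Lambda),\qquad F(\Lambda)=\sup_{s\ge0}\Big[D(s)-\frac{s^2}{4\Lambda}\Big]. \tag{8}$$
Note that $F(\Lambda)>0$ exactly when $\Lambda>\Lambda_{\rm IT}$. Without attributes, (8) is the formula of [13], [14]. We repeat the arguments of [16], [17] for priors that depend on $x_i$.

For $m\in\mathbb R$ and $\tau\in[0,1]$, set
$$\begin{aligned}H_\tau(w)={}&\sum_{i<j}\Big[\sqrt{\tfrac{\tau\Lambda}n}N_{ij}w_iw_j+\tfrac{\tau\Lambda}n\big(y_iy_jw_iw_j-\tfrac12w_i^2w_j^2\big)\Big]\\&+\sum_i\Big[\sqrt{(1-\tau)\Lambda|m|}\,N_iw_i+(1-\tau)\Lambda\big(my_iw_i-\tfrac{|m|}2w_i^2\big)\Big].\end{aligned}$$
Let $\varphi(\tau)=n^{-1}\mathbb E_N\log\int_{\mathcal A}e^{H_\tau(w)}P(dw\mid X)$, where $P(\cdot\mid X)$ is the conditional law of $y$. For $\mathcal A=\mathbb R^n$, the left side of (8) equals $\Lambda v_1^2/4-\mathbb E\varphi(1)+o(1)$.

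Let $w^1,w^2$ be independent Gibbs samples, and put $Q_{01}=y\cdot w^1/n$ and $Q_{12}=w^1\cdot w^2/n$. Gaussian integration by parts gives
$$\varphi'=\frac\Lambda2\mathbb E_N\langle(Q_{01}-m)^2\rangle-\frac\Lambda4\mathbb E_N\langle(Q_{12}-|m|)^2\rangle-\frac{\Lambda m^2}4+o(1).$$

For $m\ge0$ and $\mathcal A=\mathbb R^n$, the Gibbs measure is a posterior. After averaging over $y$, the two overlaps therefore have the same law. Hence $\mathbb E\varphi(1)\ge D(\Lambda m)-\Lambda m^2/4-o(1)$.

For the reverse bound, fix $(X,y)$ and cover the configurations by finitely many sets $\mathcal A=\{|Q_{01}-m|\le\delta\}$, with $m$ on a fixed grid. For each set of positive measure,
$$\varphi(1)\le\varphi(0)-\Lambda m^2/4+\Lambda\delta^2/2+o(1).$$
Dropping the constraint bounds $\varphi(0)$ by an average of bounded i.i.d. variables with mean $\mathbb E\log\mathcal L_x(\operatorname{sgn}(m)\sqrt s\,y+N)$. Here $s=\Lambda|m|$, and $\mathcal L_x$ is the density of $\sqrt s\,y+N$ given $x$, relative to $N$. By Gibbs' inequality this mean is at most the average conditional divergence of $\operatorname{sgn}(m)\sqrt s\,y+N$ from $N$, which is $D(s)$ for either sign.

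Each restricted log-integral has variance $O(n)$ in the noise, by the Gaussian Poincaré inequality. The unrestricted $\varphi(1)$ thus exceeds the largest restricted one by $o(1)$. Letting $\delta\to0$ proves (8).

### A.3 The Limit for All Estimators

Let $\mathcal O$ be any observations that include $X$ and are independent of $A_{ij}$ and $Y^\Lambda_{ij}$ given $(z,X)$. With $\bar K=\mathbb E[K_{ij}\mid\mathcal O]$, expansion of the Bernoulli entropy and (6) give, uniformly in $\mathcal O$,
$$\begin{aligned}I(z;A_{ij}\mid\mathcal O)&=\frac cn\,\mathbb E[K_{ij}\log K_{ij}-\bar K\log\bar K]+o(1/n)\\&=\frac\Lambda{2n}\big[\mathbb E\operatorname{Var}(y_iy_j\mid\mathcal O)+O(\eta)+o(1)\big].\end{aligned}\tag{9}$$
The last expression, without $O(\eta)$, also equals $I(z;Y_{ij}^\Lambda\mid\mathcal O)$, by the small-signal expansion of the Gaussian channel.

Replace the entries of $A$ by Gaussian entries one at a time. Independent Gaussian observations add their strengths. For fixed $\beta\ge0$ and an independent $Y^\beta$, we obtain
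$$\frac1nI(z;A,Y^\beta\mid X)=\frac{(\Lambda+\beta)v_1^2}4-F(\Lambda+\beta)+O(\eta)+o(1). \tag{10}$$

Let $\tilde y$ be a posterior sample given $(A,X)$, and put $Q=y\cdot\tilde y/n$. Then
$$\Gamma_n=\mathbb EQ,\qquad \sum_{i<j}\mathbb E\operatorname{Var}(y_iy_j\mid A,X)=\frac{n^2}2\big(v_1^2-\mathbb EQ^2+o(1)\big).$$

*Below the limit.* Choose $\beta=\Lambda_{\rm IT}-\Lambda>0$. By (10) and subadditivity of information over conditionally independent observations,
$$\frac{\beta v_1^2}4-O(\eta)-o(1)\le\frac1nI(z;Y^\beta\mid A,X)\le\frac\beta4\big(v_1^2-\mathbb EQ^2\big)+o(1).$$
Hence $\Gamma_n^2\le\mathbb EQ^2\le O(\eta)+o(1)$.

*Above the limit.* Apply the chain rule and (9). Since conditioning reduces expected variance,
$$\frac1nI(z;A\mid X)\ge\frac\Lambda4\big(v_1^2-\mathbb EQ^2\big)-O(\eta)-o(1).$$
Together with (10) at $\beta=0$, this gives
$$\mathbb EQ^2\ge4F(\Lambda)/\Lambda-O(\eta)-o(1). \tag{11}$$

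This does not determine the sign of $Q$, so we use the skewness of $y$. Draw $\tilde y$ from the posterior of the network with node 1 deleted. Its overlap $Q$ still satisfies (11) and is independent of $(z_1,x_1)$. Put
$$W=c^{-1/2}\sum_{j\ge2}A_{1j}\tilde y_j .$$
The pairs $(x_j,\tilde y_j)$ have the same joint law as the pairs $(x_j,y_j)$. The averages of $\tilde y_j$, $b_j\tilde y_j$ and $\tilde y_j^2$ therefore tend to $0$, $0$ and $v_1$.

Condition on everything except the edges at node 1. By (6), $W$ has mean $\sqrt\Lambda\,y_1Q$ and variance $v_1$, up to $O(\eta)$ and terms that vanish in every $L^q$. Also $\limsup\mathbb EW^4=O(1)$. Since $\mathbb E[y\mid x]=0$ and $\mathbb E[y^3\mid x]=-2b(1-b^2)$,
$$\mathbb E[y_1b_1W^2]=-2\Lambda\,\mathbb E[b^2(1-b^2)]\,\mathbb EQ^2+O(\eta)+o(1).$$

The variable $b_1W^2$ is a function of $(A,X)$ and independent randomness. The left side is thus at most $(\Gamma_n\mathbb EW^4)^{1/2}$ in absolute value. By (11), $\liminf\Gamma_n\ge1/C$ for small $\eta$. This proves (b). ∎

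## Appendix B: Proof of Theorem 2

We show that $t^-$ and $t^+$ have the same conditional laws $\mu_x$. Lemma 1 then gives $\Gamma_n\to\Gamma_{\rm BP}$. Convergence of the beliefs follows because the excess error of an estimator is its mean square distance from the posterior mean.

### B.1 Hellinger Transforms

For $k\in\mathbb R$, define
$$e_t(k)=(1+t)^{\frac{1+\mathrm ik}2}(1-t)^{\frac{1-\mathrm ik}2}=\sqrt{1-t^2}\,e^{\mathrm ik\operatorname{artanh}t},$$
with $e_{\pm1}=0$, and put $\hat\mu=\int e_t\,\mu(dt)$. Let $a\oplus t=\frac{a+t}{1+at}$, and let $\varpi$ be the probability measure $dk/(2\cosh(\pi k/2))$, whose Fourier transform is $\operatorname{sech}$. With dots for derivatives in $t$,
$$e_ae_t=(1+at)e_{a\oplus t},\qquad\int e_t\,d\varpi=1-t^2,\qquad \ddot e_t=-\frac{1+k^2}{(1-t^2)^2}\,e_t. \tag{12}$$

We work in $\mathcal H=L^2(\varpi/(1+k^2))$. The map $t\mapsto e_t\in\mathcal H$ is analytic in the unit disk, where $|\operatorname{Im}\operatorname{artanh}t|<\pi/4$. Write $e_t=\sum_j t^j\pi_j$. By (12),
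$$\langle\ddot e_a,e_t\rangle=-\frac{1-t^2}{(1-a^2)(1-at)},\qquad\text{so}\qquad\langle\ddot e_a,\ddot e_t\rangle=\frac2{(1-at)^3}.$$
Comparing coefficients shows that the $\pi_j$, $j\ge2$, are orthogonal, with $\|\pi_j\|^2=1/(j(j-1))$. Each is $1+k^2$ times a polynomial of degree $j-2$, of the classical Meixner–Pollaczek family. They are complete because $\varpi$ has exponential tails.

The series for $e_t$ converges in $\mathcal H$ uniformly on $[-1,1]$. A signed measure $\delta$ with zero mass and zero mean therefore has
$$\hat\delta=\sum_{j\ge2}\Big(\int t^j\,d\delta\Big)\pi_j ,$$
and $\hat\delta$ determines $\delta$. The map $t\mapsto\lambda t$ acts on $\hat\delta$ as the operator $T$ defined by $T\pi_j=\lambda^j\pi_j$. This operator is compact, positive and injective, with norm $\lambda^2$.

### B.2 A Criterion for Uniqueness

The exponential formula for the Poisson process (4) gives $\hat\mu_x=e_b\,e^{-U_x}$, where
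$$U_x=c\,\mathbb E'\Big[\tfrac{1+\mathrm ik}2K_++\tfrac{1-\mathrm ik}2K_--K_+^{\frac{1+\mathrm ik}2}K_-^{\frac{1-\mathrm ik}2}\Big]. \tag{13}$$
Let $u_x=\operatorname{Re}U_x\ge0$ and $\varrho_x=\lambda^{-2}\|T^{1/2}e^{-u_x}T^{1/2}\|$, where functions of $k$ act by multiplication.

**Lemma 3.** *Two fixed points $(\mu_x)$ and $(\tilde\mu_x)$ coincide if each satisfies*
$$\Lambda\,\mathbb E[\theta^2(1-g^2)\varrho_x]<1. \tag{14}$$

*Proof.* The difference $\delta_x=\mu_x-\tilde\mu_x$ has zero mass and mean, so the affine terms in (13) cancel. By (2), the remaining product equals
$$\theta\theta'e_{g'}(1+gt')\,e_{\lambda(g\oplus t')}.$$
The image of $(1+gt')\delta_{x'}(dt')$ under $t'\mapsto g\oplus t'$ again has zero mass and mean, and its transform is $e_g\hat\delta_{x'}$. Hence
$$\tilde U_x-U_x=c\theta\,\mathbb E'\big[\theta'e_{g'}\,T(e_g\hat\delta_{x'})\big].$$

Integrating the exponential along a segment gives $\hat\delta_x=M_x(\tilde U_x-U_x)$, where $|M_x|\le\frac12(e^{-u_x}+e^{-\tilde u_x})$. Cauchy–Schwarz shows that $\|T^{1/2}MT^{1/2}\|\le\|T^{1/2}|M|T^{1/2}\|$ for every bounded $M$. The bounded function $J(x)=\sup_{a\in\mathbb R}\|T^{1/2}(e^{\mathrm ika}\hat\delta_x)\|$ therefore satisfies
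$$J(x)\le\Lambda\,\theta\sqrt{1-g^2}\ \frac{\varrho_x+\tilde\varrho_x}2\ \mathbb E'\big[\theta'\sqrt{1-g'^2}\,J(x')\big].$$
Multiply by $\theta\sqrt{1-g^2}$ and average. By (14), $J=0$ a.s. ∎

### B.3 An Inequality at One Node

**Lemma 4.** *Let $\Pi$ be a finite symmetric measure with compact support in $(-1,1)$, and suppose that $s=\int a^2\,\Pi(da)>0$. Put*
$$u=\int(1-e_a)\,\Pi(da),\qquad m=1-\int e^{-u}d\varpi,\qquad\varrho=\lambda^{-2}\|T^{1/2}e^{-u}T^{1/2}\| .$$
*Then $m\ge s/(1+s)$ and $\max(\varrho,1-m)\le e^{-s/2}$. If $\lambda^2\le1/2$, then $s\varrho<m-m^2/12$.*

*Proof.* Observe a uniform sign through a Poisson process with intensities $(1\pm a)\Pi(da)$. Its posterior mean $S$ is symmetric, and $\mathbb Ee_S=e^{-u}$ as in (13). Thus $m=\mathbb ES^2$, and Lemma 2 gives $s(1-m)\le m$. The exponential bounds follow from $u\ge\int(1-\sqrt{1-a^2})\,d\Pi\ge s/2$.

By (12), symmetry, the inequality $u<\sinh u$ and Jensen's inequality,
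$$\begin{aligned}s\,\mathbb E(1-S^2)^2&\le\int\mathbb E\frac{a^2(1-S^2)^2}{1-a^2S^2}\,\Pi(da)=\int ue^{-u}d\varpi\\&<\int\frac{1-e^{-2u}}2\,d\varpi\le m-\frac{m^2}2 .\end{aligned}$$
It is therefore enough to prove, for $\lambda^2\le1/2$, that
$$\varrho\le\tfrac56\mathbb E(1-S^2)+\tfrac16\mathbb E(1-S^2)^2=\mathbb E\big[(1-S^2)(1-S^2/6)\big]. \tag{15}$$

Let $w_0$ be a top eigenvector of $T^{1/2}e^{-u}T^{1/2}$. Put $w=T^{1/2}w_0$ and $\phi(t)=\langle\ddot e_t,w\rangle$. Then $\phi$ is bounded on $(-1,1)$ and not identically zero. We have $T(e^{-u}w)=\lambda^2\varrho w$ and $T\ddot e_t=\lambda^2\ddot e_{\lambda t}$. Together with (12), these give
$$\varrho\,\phi(t)=\mathbb E\Big[\frac{(1-S^2)^2}{(1+\lambda tS)^3}\,\phi(S\oplus\lambda t)\Big].$$

Normalize so that $\sup_t\sqrt{1-t^2}\,|\phi(t)|=1$, and average over the sign of $S$. With $\xi=|St|$,
$$\varrho\le\sup_t\mathbb E\Big[(1-S^2)^{3/2}\sqrt{\frac{1-t^2}{1-\lambda^2t^2}}\ \frac{1+\lambda^2\xi^2}{(1-\lambda^2\xi^2)^2}\Big].$$
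The right side increases with $\lambda$, so we may take $\lambda^2=1/2$. Since $\sqrt{1-S^2/3}\le1-S^2/6$, inequality (15) follows from
$$\frac{1+\xi^2/2}{(1-\xi^2/2)^2}\ \le\ 1+\frac{4\xi}{7(1-\xi)}\ \le\ \sqrt{\Big(1+\frac{2S^2}{3(1-S^2)}\Big)\Big(1+\frac{t^2}{2(1-t^2)}\Big)} .$$

The second inequality uses Cauchy–Schwarz, $(1-S^2)(1-t^2)\le(1-\xi)^2$ and $1/\sqrt3>4/7$. After clearing denominators, the first becomes
$$\tfrac{13}{14}(1-\xi)\big(\xi-\tfrac8{13}\big)\le\tfrac14\xi^3\big(1-\tfrac37\xi\big).$$
This is clear for $\xi\le8/13$. For larger $\xi$, the left side is at most $25/728<0.035$, while the right side is increasing and exceeds $0.042$. ∎

### B.4 Verification of the Criterion

Fix either of the two limits, and let $m_x=\int t^2\,d\mu_x$. Take the image of $\frac c2(K_++K_-)P(dx')\mu_{x'}(dt')$ under the map $(K_+-K_-)/(K_++K_-)$, and let $\Pi_x$ be its symmetrization. By (13), $u_x=\int(1-e_a)\,d\Pi_x$. Its second moment is
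$$s_x=c\,\mathbb E'\frac{(K_+-K_-)^2}{2(K_++K_-)}.$$

Since $1-m_x=\int\hat\mu_x\,d\varpi\le\int e^{-u_x}d\varpi$, the quantity $m_x$ is at least the $m$ of Lemma 4. In particular,
$$m_x\ge\frac{s_x}{1+s_x},\qquad\max(\varrho_x,1-m_x)\le e^{-s_x/2}. \tag{16}$$

As a function of $g$, the ratio $s_x/\theta$ is convex, because $K_\pm$ are affine in $g$. It is also even. Indeed, changing the signs of $g,g',t'$ exchanges $K_+$ and $K_-$, and $(\theta',g',t')$ has the same law as $(\theta',-g',-t')$. Its minimum is thus at $g=0$, and
$$s_x\ge\theta s,\qquad s:=c\,\mathbb E\Big[\theta\,\frac{(g+\lambda t)^2}{1+\lambda gt}\Big]. \tag{17}$$

Next use the identity
$$\frac{(g+\lambda t)^2}{1+\lambda gt}=g^2+\lambda tg(2-g^2)+\frac{\lambda^2t^2(1-g^2)^2}{1+\lambda gt}.$$
The middle term contributes a nonnegative amount to $s$, by (7). Since $m_x\ge b^2$, the other two terms show that $s>0$.

Put $B=\lambda^2m_x$, so that $B(1-\lambda^2)\le1/4$. The conditional mean of those two terms, divided by $1-g^2$, is at least
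$$\begin{aligned}g^2+B\frac{1-g^2}{1+\lambda|g|}&\ge g^2+B\big[1-\lambda|g|-(1-\lambda^2)g^2\big]\\&\ge B-B\lambda|g|+\tfrac34g^2\ \ge\ B-\tfrac13\lambda^2B^2 .\end{aligned}$$
Let $\Psi(m)=m-\lambda^4m^2/3$, which increases on $[0,1]$. We have shown that
$$s\ge\Lambda\,\mathbb E\big[\theta(1-g^2)\Psi(m_x)\big]. \tag{18}$$

If $f\ge1$, then $\theta\ge\theta(1-g^2)\ge\theta(1-|g|)\ge1$. In that case (16)–(18) imply
$$s_x\ge s\ge\Lambda(1-\lambda^4/3)-1. \tag{19}$$

We claim that $s_x\varrho_x<\Psi(m_x)$. For $\lambda^2\le1/2$ this follows from Lemma 4. Otherwise (ii) holds and $\lambda^2(1-\lambda^4/3)\ge11/24$, so (19) gives $s_x>4$. By (16),
$$s_x\varrho_x\le4e^{-2}<\tfrac45-\tfrac{16}{75}\le\Psi(m_x).$$

Substituting the claim and (17) into (18) yields
$$s>s\,\Lambda\,\mathbb E[\theta^2(1-g^2)\varrho_x].$$
Both limits therefore satisfy (14), and they coincide by Lemma 3. ∎
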